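# How Much Energy Must a Distributed Formation Spend to Meet a Deadline? A Fourth-Power Law under Noisy Position Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least energy per agent with which any distributed control law can complete a formation by a deadline $T$. The agents are double integrators that start at rest on a known connected graph of bounded degree and diameter $D\ge3$. Each agent knows its initial offsets from its neighbors, afterwards senses their relative positions in white noise of intensity $\sigma^2$, and has no other means of communication. The initial error on each edge is at most $\rho$, and every pair of agents must finish with root-mean-square error at most $\varepsilon\le\rho/5$. When energy is the integral of the squared input, the least hard budget on every tree or cycle is shown to be
$$
\frac{\rho^2D^2}{T^3}+\frac{\sigma^2L\,(D+L)^4}{T^4},\qquad L=\ln\frac{D\rho}{\varepsilon},
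$$
up to constants that depend only on the degree bound and the dimension. On all other graphs this expression is correct within a further factor $L$. The lower bounds cover nonlinear, time-varying and randomized laws with unlimited memory, and a version with drag is proved as well. If there is no drag and the budget is imposed only in expectation, then $D^4$ is replaced, up to logarithmic factors, by a nonlinear effective resistance. On a square lattice of $N$ agents, with the other parameters fixed and logarithms omitted, a hard budget must therefore grow like $N^2$ and an expected budget like $N^{3/2}$.

## 1. Introduction

This paper addresses the feasibility of distributed formation control when every agent has a finite battery and the task has a deadline. The question is which combinations of energy, time, accuracy and network topology can be met by some control law, and which can be met by none.

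The question was posed by Jia, Chen, Xiang, Lan and Feng [1], building on the network approximation method of [2]. For one LQR-based law with exact relative state measurements, they give conditions on the termination time and the initial energy in terms of Laplacian eigenvalues. These are sufficient conditions for that law, so they cannot show that a task is impossible. Other known limitations of large formations also concern restricted controllers, such as linear local feedback [3], [4] or smooth memoryless averaging [5].

The difficulty with arbitrary laws is that an agent can use its motion to send a message. This has been understood since Witsenhausen [6], and its cost has been studied for a single plant or a small team [7]–[10]. With exact sensors, arbitrarily small motions carry arbitrarily long messages. With noisy sensors each message takes energy, and a faster message takes more. Sensor noise is therefore included here as a parameter of the model.

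The time needed to relay or compute over noisy networks has been studied in information theory [11]–[14]. In those models each link has a prescribed capacity per unit time. In a formation, neither the bandwidth nor the peak power is prescribed. An agent may spend its whole battery in an instant chosen from its observations, and every link lies in a feedback loop. The converses in those works do not cover this situation.

The paper makes three contributions, all for bounded-degree networks that start at rest and use noisy position sensing.

Firstly, the least hard energy budget is determined up to constants on trees and cycles, uniformly in the deadline, tolerance, noise level and drag coefficient (Theorem 1). It is the sum of a cost of moving and a cost of signaling. The key step is a bound on the information that crosses a slanted cut in space and time.

Secondly, the same expression is shown to hold within one logarithmic factor on every bounded-degree graph. This rests on a limit to the speed at which battery-powered agents can propagate even one bit. The least termination time on trees and cycles without drag is also found, with or without knowledge of the initial offsets (Theorem 2).

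Thirdly, for budgets imposed in expectation and without drag, the signaling cost is shown to be governed, up to logarithmic factors, by the $5$-resistance of the graph instead of its diameter (Theorem 3). Hard constraints can thus be polynomially more expensive than expected ones.

These appear to be the first matching necessary and sufficient energy–time conditions for formation control over all distributed laws. The construction uses the coding theorem of Rajagopalan and Schulman [11]. The speed limit has the form of a Lieb–Robinson bound [15]. Its proof borrows the idea of enlarging the set of observed variables from information percolation [16], [17] and from the entropy hierarchy of Lacker, Yeung and Zhou [18]. Here each agent receives its own time variable, and the hierarchy is closed by a maximum principle.

Section 2 formulates the problem. Section 3 proves the main theorem. Section 4 treats the termination time and expected budgets. Section 5 gives examples, and Section 6 concludes.

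## 2. Preliminaries and problem statement

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf e_1$ is the first unit vector of $\mathbb R^n$. Write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Relative entropy and mutual information, in nats, are denoted by $\mathrm{KL}$ and $I$. The relation $X\lesssim Y$ means $X\le KY$, where $K$ depends only on the dimension $n$ and the degree bound $\Delta$. The relation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

### 2.2 Graph theory

The sensing graph is $\mathcal G=(\mathcal V,\mathcal E)$, with $N$ nodes. Adjacency is written $i\sim j$, and $\operatorname{dist}$ is the graph distance.

**Assumption 1.** The graph is undirected and connected, its degrees are at most $\Delta$, and its diameter is $D\ge3$.

For $q\ge2$ and $f:\mathcal V\to\mathbb R$, let
$$
\mathcal D_q(f)=\sum_{\{i,j\}\in\mathcal E}|f_i-f_j|^q,\qquad
\mathcal R_q=\max_{a,b\in\mathcal V}\ \max_{f\text{ nonconstant}}\frac{|f_b-f_a|^q}{\mathcal D_q(f)}. \tag{1}
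$$
Thus $\mathcal R_q$ is the largest $q$-resistance between two nodes [19], and $\mathcal R_2$ is the largest effective resistance. By clipping, a maximizing $f$ can be taken to lie between $f_a$ and $f_b$. One has
$$
\mathcal R_q\le D^{q-1}\ \text{ on every graph},\qquad \mathcal R_q\ge D^{q-1}/3\ \text{ on trees and cycles}. \tag{2}
$$
The first bound is Hölder's inequality along a shortest path. For a tree, take $f$ linear along a longest path and constant on the branches leaving it. For a cycle, take $f=\operatorname{dist}(a,\cdot)$.

### 2.3 Problem statement

The dynamics and the energy model are those of [1]:
$$
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad
J_i=\int_0^T\Big(\|u_i\|^2+\frac\beta2\sum_{j\sim i}\|v_i-v_j\|^2\Big)dt. \tag{3}
$$
Here $p_i,v_i,u_i\in\mathbb R^n$, and $\beta\ge0$ is the drag coefficient. Given desired positions $p_i^d$, the formation error of a pair is
$$
\zeta_{ij}=(p_i-p_i^d)-(p_j-p_j^d).
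$$
An initial state is *admissible* if all $v_i(0)=0$ and $\|\zeta_{ij}(0)\|\le\rho$ on every edge. It is assumed throughout that the tolerance satisfies $0<\varepsilon\le\rho/5$.

Agent $i$ is given its initial offsets $z_i=(\zeta_{ij}(0))_{j\sim i}$. This assumption is removed in Section 4.1. It then observes $y_i=(y_{ij})_{j\sim i}$, where
$$
dy_{ij}=\sigma^{-1}\zeta_{ij}\,dt+dw_{ij},\qquad y_{ij}(0)=0. \tag{4}
$$
Here $\sigma>0$, and the $w_{ij}$ are independent standard Brownian motions in $\mathbb R^n$, one for each ordered adjacent pair.

A *distributed law* makes $u_i(t)$ a measurable nonanticipative function of $t$, $z_i$, $y_i$ and a shared random seed $\xi$. The seed is independent of the noise and the initial state. The law may be designed with knowledge of the graph and all parameters.

For well-posedness, $\int_0^T\|u_i\|^2dt$ is required to be bounded over all arguments by some constant, which may depend on the law. Under a hard budget this is no restriction, since the input can be switched off when this integral reaches the budget.

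**Problem 1.** Given $E$ and $T$, find a distributed law such that, for every admissible initial state,
$$
\mathbb E\big[\|\zeta_{ij}(T)\|^2+\|\dot\zeta_{ij}(T)\|^2\big]\le\varepsilon^2\quad\text{for all }i,j\in\mathcal V, \tag{5}
$$
$$
J_i\le E\ \text{ almost surely, for all }i\in\mathcal V. \tag{6}
$$

Let $E^*$ be the infimum of the budgets $E$ for which Problem 1 is solvable. Let $\bar E^*$ be the same infimum when (6) is relaxed to $\mathbb EJ_i\le E$ for all $i$.

### 2.4 Known results

**Fact 1** (Girsanov; [20, Sections 3.5 and 5.3]). Let $h$ and $h'$ be nonanticipative drifts with at most linear growth in $\sup_{s\le t}\|y(s)\|$. The equations $dy=h\,dt+dw$ and $dy=h'dt+dw$, with $y(0)=0$, have weak solutions on $[0,T]$ that are unique in law. Their laws $P$ and $P'$ are equivalent to Wiener measure, and
$$
\mathrm{KL}(P\|P')=\tfrac12\,\mathbb E_P\int_0^T\|h-h'\|^2dt.
$$

Applied for each value of $\xi$, Fact 1 defines the closed loop. Let $Q$ denote the law under which $\xi$ and all the $y_{ij}$ are independent and the $y_{ij}$ are Brownian motions. Every closed-loop law of $(\xi,y)$ is equivalent to $Q$.

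**Fact 2** (filtering equation [21] and Itô's isometry). Let $dy=h\,dt+dw$ on $[s,s']$. Suppose that $w$ is a Brownian motion and $h$ is a bounded progressively measurable process for a filtration $(\mathcal H_t)$. Let $\chi$ be bounded and $\mathcal H_s$-measurable. Let $\mathcal Y_t$ be generated by a $\sigma$-field $\mathcal Y_s\subset\mathcal H_s$ and the increments of $y$ on $[s,t]$. Then $m_t=\mathbb E[\chi\mid\mathcal Y_t]$ satisfies
$$
\mathbb Em_{s'}^2-\mathbb Em_s^2=\int_s^{s'}\mathbb E\big\|\mathbb E[(\chi-m_t)h_t\mid\mathcal Y_t]\big\|^2dt.
$$

**Fact 3** (Rajagopalan and Schulman [11]). Consider a network with $N'$ nodes and degrees at most $\Delta$, whose directed links are independent binary symmetric channels with a fixed crossover probability below $1/2$. Any noiseless protocol of $t$ rounds, with one bit per directed link per round, can be simulated in $O(t)$ rounds with failure probability $N'\mathrm e^{-\Omega(t)}$. The constants depend only on $\Delta$ and the crossover probability. After padding with idle rounds, $O(t+\ln N'+\ell)$ rounds give failure probability at most $\mathrm e^{-\ell}$.

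## 3. Distributed formation control with minimum energy

Define
$$
L=\ln\frac{D\rho}{\varepsilon},\qquad \omega=\frac{D+L}{T},
$$
and the motion and signaling energies
$$
E_{\rm m}=\rho^2D^2\Big(\frac1{T^3}+\frac\beta T\Big),\qquad
E_{\rm s}=\sigma^2L\,(\omega^4+\beta\omega^2).
$$

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\le\rho/5$, and let $T,\sigma>0$ and $\beta\ge0$ be arbitrary.

1. On every graph,
$$
E_{\rm m}+E_{\rm s}/L\ \lesssim\ E^*\ \lesssim\ E_{\rm m}+E_{\rm s}.
$$
The upper bound is achieved by a law that does not use the random seed.
2. On every tree and every cycle,
$$
E^*\asymp E_{\rm m}+E_{\rm s}.
$$

The upper bound is proved in Section 3.1, and the lower bounds in Sections 3.2 and 3.3.

### 3.1 The control algorithm

During $[0,T/2]$ the agents use small motions to compute their errors relative to a fixed root $o$. During $[T/2,T]$ they remove those errors.

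*Step 1: sending a bit.* Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. In a slot $[t_0,t_0+\tau]$, agent $j$ sends a sign by following
$$
p_j(t)=p_j(0)\pm\sigma\tau^{-1/2}\varphi\big((t-t_0)/\tau\big)\,\mathbf e_1 .
$$
This pulse starts and ends at rest, and over the slot
$$
\int\|u_j\|^2dt\asymp\sigma^2\tau^{-4},\qquad \int\|v_j\|^2dt\asymp\sigma^2\tau^{-2}. \tag{7}
$$
A neighbor $i$ computes $\int\tau^{-1/2}\varphi((t-t_0)/\tau)\,\mathbf e_1^\top dy_{ij}$ and subtracts the known contribution of its own motion. The constant offset contributes nothing because $\int\varphi=0$. What remains is $\mp1$ plus a standard Gaussian variable.

These Gaussian variables are independent across slots and directed links. Taking signs gives independent binary symmetric channels with a fixed crossover probability below $1/2$. One round of Fact 3 takes $\Delta$ slots, one for each neighbor.

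*Step 2: the numbers to be computed.* Take a breadth-first spanning tree rooted at $o$. Put $\delta=\varepsilon/(4\sqrt nD)$, and choose an integer $\ell\asymp L$ with
$$
\ell\ge6L,\qquad 2^{\ell-1}\delta>3\rho D .
$$
An agent $i$ with parent $j$ rounds $\zeta_{ij}(0)/\delta$ to the nearest $k_i\in\mathbb Z^n$. Define $S_o=0$ and $S_i=S_j+k_i$. Then
$$
\|\delta S_i-\zeta_{io}(0)\|\le D\sqrt n\,\delta/2=\varepsilon/8. \tag{8}
$$
Since $\|\zeta_{io}(0)\|\le\rho D$, each coordinate of $S_i$ is determined by its residue modulo $2^\ell$.

*Step 3: relaying.* Cut the tree at the depths divisible by $\ell$. A *piece of generation $k$* consists of a node at depth $k\ell$ and its descendants down to depth $(k+1)\ell$. Pieces of one generation are disjoint, and each has at most $\Delta^{\ell+1}$ nodes.

Suppose that the top node of a piece knows its sum and that the links are noiseless. For each coordinate, the top node sends its $\ell$ bits, least significant first. Every other agent adds its own $k_i$ bit by bit, keeps the carry, and passes each resulting bit to its children in the next round. The whole piece finishes in $2n\ell$ rounds.

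By Fact 3, the same computation takes $O(\ell)$ slots on the noisy links and fails with probability at most $\mathrm e^{-\ell}$.

Run the generations one after another, and let agents outside the active generation remain at rest. At most $\lceil D/\ell\rceil$ generations are needed, so there are $O(D+L)$ slots in all. They fit into $[0,T/2]$ with $1/\tau\lesssim\omega$. Each agent belongs to at most two pieces and therefore emits only $O(L)$ pulses.

*Step 4: moving.* Agent $i$ multiplies its computed sum by $\delta$ and projects the result onto the ball of radius $\rho D$ about the origin. Call the projection $\hat\zeta_i$. During $[T/2,T]$ the agent moves by $-\hat\zeta_i$ along a rest-to-rest cubic.

*Accuracy.* The sum of agent $i$ is correct unless one of at most $D$ pieces fails. If it is correct, (8) gives $\|\hat\zeta_i-\zeta_{io}(0)\|\le\varepsilon/8$. In every case this error is at most $2\rho D$. Hence
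$$
\mathbb E\|\hat\zeta_i-\zeta_{io}(0)\|^2\le\frac{\varepsilon^2}{64}+4\rho^2D^3\mathrm e^{-6L}\le\frac{\varepsilon^2}{64}+\frac{\varepsilon^2}{64}. \tag{9}
$$
All final velocities vanish, and $\zeta_{ij}(T)=(\zeta_{io}(0)-\hat\zeta_i)-(\zeta_{jo}(0)-\hat\zeta_j)$. Thus (5) holds.

*Energy.* Use $\|v_i-v_j\|^2\le2\|v_i\|^2+2\|v_j\|^2$. By (7), the first phase costs each agent $O(E_{\rm s})$. The second phase costs $O(E_{\rm m})$. Both bounds hold for every realization of the noise, so $E^*\lesssim E_{\rm m}+E_{\rm s}$.

### 3.2 Necessary conditions

Fix a law that satisfies (5) and $\mathbb EJ_i\le E$. The hard constraint (6) is used only where stated. Let $r=2$, or let $r=1$ if $\beta>0$, and put
$$
M_2=4E,\qquad M_1=2E/\beta .
$$
By (3), the $r$th derivative of every edge error satisfies
$$
\mathbb E\int_0^T\|\zeta_{ij}^{(r)}\|^2dt\le M_r. \tag{10}
$$
Under (6), the integral in (10) is at most $M_r$ almost surely.

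All the lower bounds use one-parameter families of initial states. A *profile* is a function $\psi:\mathcal V\to\mathbb R$ with $|\psi_i-\psi_j|\le1$ on edges. For $|\theta|\le\rho$, the positions
$$
p_i(0)=p_i^d+\theta\psi_i\mathbf e_1
$$
give an admissible initial state. Let $P_\theta$ be the resulting law of $(\xi,y)$.

Call agent $i$ *informed* if $\psi_j\ne\psi_i$ for some $j\sim i$. An uninformed agent has $z_i=0$, so its input is a function of $(\xi,y_i)$ that does not involve $\theta$.

Let $a$ and $b$ be uninformed, with $g=\psi_b-\psi_a\ge1$. Then
$$
\hat\theta=-g^{-1}\mathbf e_1^\top\big(\zeta_{ba}(T)-\zeta_{ba}(0)\big)
$$
is determined by $u_a$ and $u_b$, and is therefore a fixed function of $(\xi,y_a,y_b)$. Since $\theta-\hat\theta=g^{-1}\mathbf e_1^\top\zeta_{ba}(T)$, condition (5) gives
$$
\mathbb E_\theta(\hat\theta-\theta)^2\le\varepsilon^2/g^2. \tag{11}
$$

**Lemma 1.** Let $P'_\theta$ be laws under which the distribution of $(\xi,y_a,y_b)$ does not depend on $\theta$. Then
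$$
\frac1{2\rho}\int_{-\rho}^{\rho}\mathrm{KL}(P_\theta\|P'_\theta)\,d\theta\ \ge\ \frac12\ln\frac{g\rho}\varepsilon .
$$

*Proof.* Let $\theta$ be uniform on $[-\rho,\rho]$. By data processing, the left side is at least the average divergence of the conditional law of $\hat\theta$ from one fixed law. That average is at least $I(\theta;\hat\theta)$. A Gaussian has the largest entropy for a given second moment, so (11) gives
$$
I(\theta;\hat\theta)\ge\ln(2\rho)-\frac12\ln\frac{2\pi\mathrm e\,\varepsilon^2}{g^2}=\ln\frac{g\rho}\varepsilon-\frac12\ln\frac{\pi\mathrm e}2 .
$$
Finally, $\pi\mathrm e/2<5\le g\rho/\varepsilon$. ∎

The next two lemmas use nodes $a,b$ at distance $D$, and the profile obtained by clipping $\operatorname{dist}(a,\cdot)$ to $[1,D-1]$. Both $a$ and $b$ are uninformed, and $g=D-2\ge D/3$.

**Lemma 2** (motion). One has $E\gtrsim\rho^2D^2/T^3$. Under (6), one has $E\gtrsim E_{\rm m}$.

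*Proof.* For $\theta=\rho$, (11) gives $\mathbb E\hat\theta^2\ge(4\rho/5)^2$. By the Cauchy–Schwarz inequality,
$$
g^2\,\mathbb E\hat\theta^2\le T^3\,\mathbb E\int_0^T\|u_b-u_a\|^2dt\le4ET^3 .
$$
This proves the first claim.

Now assume (6) and $\beta>0$. Let $X_i(\xi,y_i)$ be the total displacement of agent $i$ when $z_i=0$. For $j\sim a$, one has $\|X_a-X_j\|\le\sqrt{TM_1}$ almost surely under $P_0$, and hence under $Q$.

Under $Q$, the signal $y_j$ is independent of $(\xi,y_a)$. Averaging over $y_j$ shows that $X_a$ is within $\sqrt{TM_1}$ of a function of $\xi$ alone. The same holds for $X_b$. Thus, for some function $c$,
$$
|\hat\theta-c(\xi)|\le2\sqrt{TM_1}/g
$$
almost surely under $Q$, and hence under every $P_\theta$.

By (11), both $\rho$ and $-\rho$ are within $(\varepsilon+2\sqrt{TM_1})/g$ of $c(\xi)$ in root mean square. Therefore $g\rho\le\varepsilon+2\sqrt{TM_1}$, which gives $E\gtrsim\beta\rho^2D^2/T$. ∎

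The next lemma bounds information by a causal estimation error, in the manner of Duncan [22].

**Lemma 3** (throughput). One has $M_rT^{2r}\gtrsim\sigma^2L^{2r+1}$.

*Proof.* For $\nu>0$, let $\kappa$ be the impulse response of the transfer function $1-s^r/(s+\nu)^r$. Explicitly, $\kappa(t)=\nu\mathrm e^{-\nu t}$ for $r=1$, and $\kappa(t)=(2\nu-\nu^2t)\mathrm e^{-\nu t}$ for $r=2$. In both cases $\int_0^\infty\kappa^2\le5\nu/4$.

Define $P'_\theta$ by replacing the drift $h=\zeta_{ij}/\sigma$ of $y_{ij}$, for $i\in\{a,b\}$ and $j\sim i$, with
$$
h'(t)=\int_0^t\kappa(t-s)\,dy_{ij}(s).
$$
Integration by parts shows that $h'$ has linear growth. Under $P'_\theta$, the signals $y_a$ and $y_b$ obey autonomous equations that do not involve $\theta$. Hence Lemma 1 applies.

Under $P_\theta$,
$$
h-h'=(h-\kappa*h)-\int_0^t\kappa(t-s)\,dw_{ij}(s).
$$
Since $h(0)=\dot h(0)=0$, the first term is the response of $(s+\nu)^{-r}$ to $h^{(r)}$. This filter has $L^2$ gain $\nu^{-r}$. At most $2\Delta$ drifts were changed, so Lemma 1, Fact 1 and (10) give
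$$
\frac L4\le\frac12\ln\frac{g\rho}\varepsilon\le2\Delta\Big(\frac{M_r}{\sigma^2\nu^{2r}}+\frac54n\nu T\Big).
$$
The first inequality uses $g\ge D/3$ and $L\ge\ln15$. The choice $\nu=L/(20n\Delta T)$ yields $M_r\ge\sigma^2L\nu^{2r}/(16\Delta)$. ∎

The next lemma shows that the cost of crossing the network multiplies the number of nats to be delivered.

**Lemma 4** (slanted cuts). Let $q=2r+1$. If $\mathcal R_q\ge8^q$, then
$$
M_rT^{2r}\gtrsim\sigma^2\,\mathcal R_q\ln(\mathcal R_q\rho/\varepsilon).
$$

*Proof.* Choose a maximizer in (1), normalized so that
$$
f_a=-1,\qquad f_b=1,\qquad |f|\le1,\qquad \mathcal D_q(f)=2^q/\mathcal R_q .
$$
On each edge $f$ changes by at most $\gamma=2\mathcal R_q^{-1/q}\le1/4$. Let $\psi$ be $\gamma^{-1}$ times $f$ clipped to $[-1/4,1/4]$. This is a profile, every informed agent has $|f_i|<1/2$, and
$$
g=\mathcal R_q^{1/q}/4\ge\mathcal R_q^{1/(3q)}. \tag{12}
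$$
The function $\phi=(2|f|-1)_+$ vanishes on informed agents and equals $1$ at $a$ and $b$. It satisfies $\mathcal D_q(\phi)\le4^q/\mathcal R_q$.

For a shift $s\in[0,T]$, put $t_i=2T\phi_i-s$, and let $\bar t_i$ be $t_i$ clipped to $[0,T]$. Then $\bar t_i=0$ for informed agents, and $\bar t_a=\bar t_b=T$.

Define $P'_{\theta,s}$ as follows. Whenever $i\sim j$ and $\bar t_j<t\le\bar t_i$, replace $\zeta_{ij}(t)$ in the drift of $y_{ij}$ by its Taylor polynomial of degree $r-1$ at $\bar t_j$. Leave all other drifts unchanged.

Consider the stopped signals $\tilde y_i(t)=y_i(t\wedge\bar t_i)$ under $P'_{\theta,s}$. If $\bar t_i>0$, then $i$ is uninformed, so $\zeta_{ij}(0)=\dot\zeta_{ij}(0)=0$. For $t\le\bar t_i$, the drift of $y_{ij}$ is then determined by $u_i$ and $u_j$ on $[0,t\wedge\bar t_j]$. If $j$ is informed, this interval is trivial. Otherwise both inputs on it are functions of $(\xi,\tilde y)$ that do not involve $\theta$.

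Thus $\tilde y$ solves a closed equation with bounded drift in which $\theta$ does not appear. After each stopped signal is continued by its own noise, this equation has the form in Fact 1. So the law of $(\xi,\tilde y)$ does not depend on $\theta$. Since $\tilde y_a=y_a$ and $\tilde y_b=y_b$, Lemma 1 applies for every $s$.

Orient each edge $e=\{i,j\}$ so that $\tau_e=t_i-t_j=2T(\phi_i-\phi_j)\ge0$. At a time $t\in(\bar t_j,\bar t_i]$, the Taylor remainder is $\int_{\bar t_j}^t(t-t')^{r-1}\zeta_{ij}^{(r)}(t')\,dt'$. Its squared norm is at most $\tau_e^{2r-1}\int_{\bar t_j}^{\bar t_i}\|\zeta_{ij}^{(r)}\|^2$. Fact 1 therefore gives
$$
\mathrm{KL}(P_\theta\|P'_{\theta,s})\le\frac1{2\sigma^2}\sum_e\tau_e^{2r}\,\mathbb E_\theta\int_0^T\mathbf 1\{t_j<t\le t_i\}\,\|\zeta_{ij}^{(r)}(t)\|^2dt .
$$
For fixed $t$ and $e$, the indicator equals $1$ on a set of shifts of measure at most $\tau_e$. Average over $s$ and $\theta$, and use (10) and Lemma 1:
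$$
\frac12\ln\frac{g\rho}\varepsilon\le\frac{M_r}{2\sigma^2T}\sum_e\tau_e^{2r+1}
=\frac{M_r(2T)^{2r}}{\sigma^2}\,\mathcal D_q(\phi)\le\frac{4^qM_r(2T)^{2r}}{\sigma^2\mathcal R_q}.
$$
Together with (12), this proves the lemma. ∎

Lemma 4 becomes weak when there are many parallel routes, because $\mathcal R_q$ is then small. The next lemma shows that, under a hard budget, parallel routes cannot increase the order of the speed at which one bit travels.

**Lemma 5** (speed limit). If (6) holds and $D\ge8$, then
$$
M_r\ge\frac{\sigma^2}{114\,\Delta}\Big(\frac D{4T}\Big)^{2r}.
$$

*Proof.* Put $\nu=D/(4T)$, and suppose to the contrary that
$$
114\,\Delta M_r<\sigma^2\nu^{2r}. \tag{13}
$$
Take $a,b$ at distance $D$ and $\psi_i=\mathbf 1\{\operatorname{dist}(a,i)>D/2\}$, so that $g=1$. Let $\mathcal U$ be the set of uninformed agents, and let $d_i$ be the distance from $i$ to the informed set. Then $d_a,d_b\ge D/2-1$. Let $\theta=\rho\chi$, where $\chi$ is a fair sign. Expectations below include the average over $\chi$.

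For $\mathbf t\in[0,T]^{\mathcal U}$, let $\mathcal F_{\mathbf t}$ be generated by $\xi$ and by the path of $y_i$ on $[0,t_i]$ for each $i\in\mathcal U$. Define
$$
m_{\mathbf t}=\mathbb E[\chi\mid\mathcal F_{\mathbf t}],\qquad
F(\mathbf t)=\mathbb Em_{\mathbf t}^2,\qquad
G(\mathbf t)=\sum_{i\in\mathcal U}\mathrm e^{-d_i}\big(\mathrm e^{\nu t_i}-1\big).
$$
It will be shown that (13) implies
$$
F\le G. \tag{14}
$$
This suffices. Take $t_a=t_b=T$ and all other times zero. Then (11) gives $1-F\le\mathbb E(\chi-\hat\theta/\rho)^2\le1/25$, whereas $G\le2\mathrm e^{1-D/4}\le2/\mathrm e<24/25$.

*Step 1: continuity.* Let $Z^\pm_{\mathbf t}=\mathbb E_Q[dP_{\pm\rho}/dQ\mid\mathcal F_{\mathbf t}]$. Bayes' rule gives
$$
F(\mathbf t)=\mathbb E_Q\frac{(Z^+_{\mathbf t}-Z^-_{\mathbf t})^2}{2(Z^+_{\mathbf t}+Z^-_{\mathbf t})}.
$$
For every $Z\in L^1(Q)$, the map $\mathbf t\mapsto\mathbb E_Q[Z\mid\mathcal F_{\mathbf t}]$ is continuous in $L^1(Q)$. For a product of bounded functions of $\xi$ and of the individual $y_i$, this follows from independence and the continuity of Brownian martingales. The general case follows by density. Since $(x-x')^2/(x+x')$ is Lipschitz on the positive quadrant, $F$ is continuous.

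*Step 2: a maximum point.* Suppose that $F-G$ has a positive maximum at $\mathbf t$. Since $F(\mathbf 0)=G(\mathbf 0)=0$, the time $t^*=\max_it_i$ is positive. Let $\mathcal A=\{i:t_i=t^*\}$. With the minimum taken coordinatewise, put
$$
\eta(t)=(F-G)(\mathbf t)-(F-G)(\mathbf t\wedge t).
$$
Then $\eta\ge0$, and $\eta(t)\to0$ as $t\uparrow t^*$. Maximality also gives, for every $\mathbf t'$,
$$
F(\mathbf t')-F(\mathbf t\wedge t)\le G(\mathbf t')-G(\mathbf t\wedge t)+\eta(t). \tag{15}
$$
For $t$ close to $t^*$, only the coordinates in $\mathcal A$ of $\mathbf t\wedge t$ vary. So Fact 2 yields, for $s$ close to $t^*$,
$$
F(\mathbf t)-F(\mathbf t\wedge s)=\frac1{\sigma^2}\int_s^{t^*}\sum_{i\in\mathcal A}\sum_{j\sim i}\Gamma_t\big(\zeta_{ij}(t)\big)^2dt, \tag{16}
$$
where $\Gamma_t$ is the seminorm
$$
\Gamma_t(X)=\Big(\mathbb E\big\|\mathbb E[(\chi-m_{\mathbf t\wedge t})X\mid\mathcal F_{\mathbf t\wedge t}]\big\|^2\Big)^{1/2}.
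$$

*Step 3: splitting the past.* Fix $i\in\mathcal A$ and $j\sim i$. Since $i$ is uninformed,
$$
\zeta_{ij}(t)=\int_0^t(t-t')^{r-1}\zeta_{ij}^{(r)}(t')\,dt'=\sum_{0\le k<\nu t}X_k ,
$$
where $X_k$ is the part of the integral with $k\le\nu(t-t')<k+1$. The hard constraint and the Cauchy–Schwarz inequality give
$$
\|X_k\|\le c_k:=(k+1)\,\nu^{1/2-r}\sqrt{M_r}\quad\text{almost surely}.
$$
It is claimed that
$$
\Gamma_t(X_k)^2\le c_k^2\big(\mathrm e^{\nu t-k-d_j}+\eta(t)\big). \tag{17}
$$
If $j$ is informed, then $d_j=0$ and $\mathbb E(\chi-m_{\mathbf t\wedge t})^2\le1\le\mathrm e^{\nu t-k}$, so (17) holds.

If $j\in\mathcal U$, form $\mathbf t'$ from $\mathbf t\wedge t$ by raising its $j$th coordinate to $t-k/\nu$ if it is smaller. The variable $X_k$ is determined by $u_i$ and $u_j$ up to time $t-k/\nu$, so it is $\mathcal F_{\mathbf t'}$-measurable. By the tower property, $\chi$ may be replaced by $m_{\mathbf t'}$ in $\Gamma_t(X_k)$. Hence
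$$
\Gamma_t(X_k)^2\le c_k^2\,\mathbb E(m_{\mathbf t'}-m_{\mathbf t\wedge t})^2=c_k^2\big(F(\mathbf t')-F(\mathbf t\wedge t)\big).
$$
Since $G(\mathbf t')-G(\mathbf t\wedge t)\le\mathrm e^{\nu t-k-d_j}$, inequality (15) gives (17).

*Step 4: comparing slopes.* Insert (17) into (16) by the triangle inequality. Use $d_j\ge d_i-1$ and
$$
\mathrm e\,\Big(\sum_{k\ge0}(k+1)\mathrm e^{-k/2}\Big)^2=\mathrm e\,(1-\mathrm e^{-1/2})^{-4}<114 .
$$
There are finitely many terms and $\eta(t)\to0$. Therefore
$$
\limsup_{s\uparrow t^*}\frac{F(\mathbf t)-F(\mathbf t\wedge s)}{t^*-s}\le\frac{114\,\Delta M_r}{\sigma^2\nu^{2r}}\ \nu\sum_{i\in\mathcal A}\mathrm e^{\nu t^*-d_i}.
$$
The corresponding quotient for $G$ tends to $\nu\sum_{i\in\mathcal A}\mathrm e^{\nu t^*-d_i}$, which is strictly larger by (13). Thus $\eta(s)<0$ for $s$ slightly below $t^*$, a contradiction. This proves (14) and the lemma. ∎

### 3.3 Proof of Theorem 1

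The upper bound was proved in Section 3.1, and Lemma 2 gives $E^*\gtrsim E_{\rm m}$. Let $E$ be any feasible hard budget.

1) Lemmas 3 and 5 give
$$
M_rT^{2r}\gtrsim\sigma^2(D^{2r}+L^{2r+1})\gtrsim\sigma^2(D+L)^{2r}.
$$
For $D<8$, Lemma 3 alone suffices. The case $r=2$ gives $E\gtrsim\sigma^2\omega^4$, and the case $r=1$ gives $E\gtrsim\sigma^2\beta\omega^2$. Hence $E\gtrsim E_{\rm s}/L$.

2) On a tree or a cycle, (2) gives $\mathcal R_{2r+1}\ge D^{2r}/3\ge D$. If $\mathcal R_{2r+1}\ge8^{2r+1}$, Lemma 4 yields $M_rT^{2r}\gtrsim\sigma^2LD^{2r}$. Otherwise $D$ is bounded by an absolute constant, and Lemma 3 yields the same estimate. Combining it with Lemma 3 gives $M_r\gtrsim\sigma^2L\omega^{2r}$. Hence $E\gtrsim E_{\rm s}$. ∎

The term $E_{\rm s}$ has a direct reading. A word of order $L$ bits passes through a pipeline of $D$ agents, so each bit has a slot of length of order $1/\omega$. Sending a bit in that time costs order $\sigma^2(\omega^4+\beta\omega^2)$. On trees and cycles, no use of feedback, prediction, timing or randomization improves on this by more than a constant.

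For $\beta=0$, the term $E_{\rm m}$ is also the order of what a central planner must pay. The first argument of Lemma 2 applies to any controller, and a direct move attains that order. The extra cost of distributed operation is then $E_{\rm s}$, which vanishes as $\sigma\to0$. For $\beta>0$, a central planner pays only $O(\beta\rho^2/T)$ for drag. The additional factor $D^2$ in $E_{\rm m}$ arises because (6) must hold even when the noise misleads an agent.

## 4. Properties of the feasibility region

### 4.1 Termination time

For $\beta=0$ on a tree or a cycle, Theorem 1 shows that the infimal feasible termination time for a hard budget $E$ is
$$
T^*\asymp\Big(\frac{\rho^2D^2}E\Big)^{1/3}+(D+L)\Big(\frac{\sigma^2L}E\Big)^{1/4}. \tag{18}
$$
If the initial offsets must also be measured, there is a further condition that no amount of energy removes. It reflects the known role of effective resistance in estimation from relative measurements [23].

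**Theorem 2.** Let the hypotheses of Theorem 1 hold, but suppose that the agents are not given the $z_i$.

1. If $T<\sigma^2\mathcal R_2/(32\varepsilon^2)$, no distributed law satisfies (5), whatever its energy.
2. If $T\ge80n\sigma^2D/\varepsilon^2$, all conclusions of Theorem 1 remain valid.

In particular, on trees and cycles with $\beta=0$, formula (18) holds with $\sigma^2D/\varepsilon^2$ added to its right side.

*Proof.* 1) Take as the profile a maximizer for $\mathcal R_2$ with $\psi_a=0$, $\psi_b=1$ and $0\le\psi\le1$. Restrict $\theta$ to $[-5\varepsilon,5\varepsilon]$. No input now depends directly on $\theta$. Hence (11) and Lemma 1 apply with $g=1$, with $5\varepsilon$ in place of $\rho$, and with $P'_\theta=P_0$.

As functions of $(\xi,y)$, the two drifts of $y_{ij}$ differ by $\theta(\psi_i-\psi_j)\mathbf e_1/\sigma$. Thus $\mathrm{KL}(P_\theta\|P_0)=T\theta^2/(\sigma^2\mathcal R_2)$. It follows that $25T\varepsilon^2/(\sigma^2\mathcal R_2)\ge\frac12\ln5$, which proves the claim.

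2) Withholding information preserves the lower bounds. For the upper bound, let all agents rest until $T/2$ and estimate $\zeta_{ij}(0)$ by $2\sigma y_{ij}(T/2)/T$. Run the algorithm of Section 3.1 on these estimates in the remaining time.

Let $\epsilon_i$ be the sum of the estimation errors along the tree path to $i$. The errors are independent and centered, so
$$
\mathbb E\|\epsilon_i\|^2\le2n\sigma^2D/T\le\varepsilon^2/40 .
$$
Suppose that the pieces on this path succeed. If $\|\epsilon_i\|\le\rho D$, the residue modulo $2^\ell$ still determines $S_i$, and the error of $\hat\zeta_i$ is at most $\varepsilon/8+\|\epsilon_i\|$. Otherwise that error is at most $2\rho D\le2\|\epsilon_i\|$. Adding the failure term from (9) gives
$$
\mathbb E\|\hat\zeta_i-\zeta_{io}(0)\|^2\le\frac{\varepsilon^2}{32}+8\,\mathbb E\|\epsilon_i\|^2+\frac{\varepsilon^2}{64}\le\frac{\varepsilon^2}4 .
$$
This implies (5), and the energy bound changes only by a constant. The last assertion follows from (2). ∎

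### 4.2 Expected energy expenditure

Lemma 5 uses the hard constraint in an essential way. Under an expected budget, the agents can draw a few fast routes at random and let all other links run slowly. The next theorem shows that the bound of Lemma 4 is then the correct one, up to logarithms.

**Theorem 3.** Let Assumption 1 hold, let $\varepsilon\le\rho/5$ and $\beta=0$, and put $\Lambda=\ln(N\rho/\varepsilon)$. In the model of Section 2.3,
$$
\frac{\rho^2D^2}{T^3}+\frac{\sigma^2\mathcal R_5}{T^4}\ \lesssim\ \bar E^*\ \lesssim\ \frac{\rho^2D^2}{T^3}+\frac{\sigma^2\mathcal R_5\,\Lambda^{10}}{T^4}.
$$

The proof needs one random schedule that serves all agents at once. Call $\tau:\mathcal E\to(0,\infty]$ a *schedule* if, with the $\tau_e$ as edge lengths, every node is within distance $1$ of the root $o$. The hierarchy used below resembles the dyadic constructions of branched transport [24].

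**Lemma 6.** There is a random schedule, taking finitely many values, such that $\mathbb E\,\tau_e^{-4}\lesssim\mathcal R_5\ln^5N$ for every edge $e$.

*Proof.* Fix a probability vector $(\pi_e)$ on the edges. Define lengths $\lambda_e$ by $\lambda_e^5=(\pi_e+|\mathcal E|^{-1})/2$, and let $d_\lambda$ be the associated path metric. Then
$$
\sum_e\lambda_e^5=1,\qquad \pi_e\le2\lambda_e^5,\qquad \lambda_e\ge N^{-2/5}.
$$
Applying (1) to $d_\lambda(o,\cdot)$ shows that every node is within $r_0=\mathcal R_5^{1/5}$ of $o$.

Put $r_k=2^{-k}r_0$ and $\mathcal X_0=\{o\}$. Let $\mathcal X_k\supset\mathcal X_{k-1}$ be a maximal set whose mutual distances exceed $r_k$. Every node is within $r_k$ of $\mathcal X_k$. By (2), $r_0\le N^{4/5}$. Hence $\mathcal X_m=\mathcal V$ for some $m\lesssim\ln N$ that does not depend on $\pi$.

Suppose $|\mathcal X_k|\ge2$. The functions $f_x=(r_k/2-d_\lambda(x,\cdot))_+$, for $x\in\mathcal X_k$, have disjoint supports. Each satisfies $(r_k/2)^5\le\mathcal R_5\mathcal D_5(f_x)$. An edge $e$ meets at most two supports, and each $f_x$ changes by at most $\lambda_e$ along it. Summing over $x$ gives
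$$
|\mathcal X_k|\,r_k^5\le64\,\mathcal R_5. \tag{19}
$$

Join each node of $\mathcal X_k\setminus\mathcal X_{k-1}$ to $\mathcal X_{k-1}$ by a path of $\lambda$-length at most $r_{k-1}$. Assign to each edge of this path the value $\lambda_e/(mr_{k-1})$. Let $\tau_e$ be the least value assigned to $e$, or $\infty$ if there is none. Each path has $\tau$-length at most $1/m$, so $\tau$ is a schedule.

A path of level $k$ contributes at most $2m^4r_{k-1}^5=64m^4r_k^5$ to $\sum_e\pi_e\tau_e^{-4}$. By (19),
$$
\sum_e\pi_e\tau_e^{-4}\le C:=2^{12}m^5\mathcal R_5. \tag{20}
$$

Finally, consider the convex hull of the vectors $(\tau_e^{-4})_e$ over all schedules. Suppose that it misses the open set $\{x:x_e<2C\text{ for all }e\}$. A separating hyperplane then gives a probability vector $\pi$ with $\sum_e\pi_e\tau_e^{-4}\ge2C$ for every schedule, contrary to (20). Hence some finite mixture of schedules has $\mathbb E\tau_e^{-4}<2C$ for all $e$. ∎

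*Proof of Theorem 3.* Lemmas 3 and 4 and the first claim of Lemma 2 need only expected budgets. They give the lower bound, with Lemma 3 covering the case $\mathcal R_5<8^5$.

For the upper bound, use the seed to draw $\tau$ from Lemma 6, and take a shortest-path tree for $\tau$ rooted at $o$. Its depth is less than $N$. Define $\delta$, $\ell\asymp\Lambda$ and $S_i$ as in Step 2 of Section 3.1, with $N$ and $\Lambda$ in place of $D$ and $L$.

An agent $j$ at $\tau$-distance $s_j$ from the root starts to send $S_j$ to its children at time $s_jT/2$. It does so within time $\tau^jT/2$, where $\tau^j$ is the least $\tau_e$ among the edges to its children. Each child thus has its own sum when its turn comes, and all transmissions end by $T/2$.

The word is protected by a block code of length $O(\ell)$ with maximal error probability at most $\mathrm e^{-\ell}$. Such a code exists because a binary symmetric channel has a positive error exponent below capacity [25, Chapter 5]. By (7), agent $j$ spends
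$$
O\Big(\sigma^2\Lambda^5T^{-4}\sum_{e\ni j}\tau_e^{-4}\Big)
$$
on signaling. By Lemma 6, the expectation of this quantity is $O(\sigma^2\mathcal R_5\Lambda^{10}/T^4)$.

Step 4 is unchanged. The estimate (9) remains valid with the failure term $4\rho^2D^2N\mathrm e^{-6\Lambda}$. ∎

## 5. Examples

The examples are analytic consequences of the theorems. Throughout, $\beta=0$, and $\rho$, $\varepsilon$ and $\sigma$ are fixed.

*Platoons and rings.* For a path or a cycle, $D\asymp N$. With a fixed battery $E$, formula (18) gives
$$
T^*=\Theta\big(N(\ln N)^{1/4}\big).
$$
By Theorem 2, this holds whether or not the initial offsets are supplied. No distributed law in this model can therefore form a platoon in time linear in its length. A central planner needs only $\Theta(N^{2/3})$.

*Lattices.* On the grid $\{1,\dots,m\}^d$ with $d\le3$, one has $D\asymp m$ and $\mathcal R_5\asymp m^{5-d}$. A coordinate function gives the lower bound on $\mathcal R_5$. For the upper bound, apply Morrey's inequality on the cube to the multilinear interpolant $\tilde f$ of $f$:
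$$
|f_b-f_a|^5\lesssim m^{5-d}\int_{[1,m]^d}\|\nabla\tilde f\|^5\lesssim m^{5-d}\,\mathcal D_5(f).
$$
Theorems 1 and 3 then give Table 1.

**Table 1.** Growth of the least energy per agent for a fixed deadline, with initial offsets supplied and logarithmic factors omitted.

| Network | Central planner | Distributed, expected budget | Distributed, hard budget |
|---|---|---|---|
| Path | $N^2$ | $N^4$ | $N^4$ |
| Square lattice | $N$ | $N^{3/2}$ | $N^2$ |
| Cubic lattice | $N^{2/3}$ | $N^{2/3}$ | $N^{4/3}$ |

On the cubic lattice, distributed operation costs at most a polylogarithmic factor under an expected budget. Under a hard budget it costs a factor $N^{2/3}$, up to a logarithm.

## 6. Conclusions

This paper has given necessary and sufficient energy conditions, over all distributed laws, for double integrators that start at rest on a bounded-degree graph and sense relative positions in white noise. Under hard budgets, the conditions match up to constants on trees and cycles, and up to the factor $\ln(D\rho/\varepsilon)$ on all other such graphs. The topology enters through the diameter. Under expected budgets and without drag, the signaling cost is instead set by the $5$-resistance, up to logarithmic factors.

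The constants have not been optimized, and collisions and computation costs are not modeled. It remains open to remove the logarithmic gaps on general graphs and to treat unbounded degrees, unequal batteries and nonzero initial velocities.

## References

[1] C. Jia, F. Chen, L. Xiang, W. Lan, and G. Feng, "When distributed formation control is feasible under hard constraints on energy and time?" arXiv:2006.12696, 2020.

[2] F. Chen and J. Chen, "Minimum-energy distributed consensus control of multiagent systems: A network approximation approach," *IEEE Transactions on Automatic Control*, vol. 65, 2020.

[3] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[4] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

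[5] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[6] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, 1968.

[7] W. S. Wong and J. Baillieul, "Control communication complexity of distributed actions," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[8] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

[9] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

[10] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903, 2026.

[11] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *Proceedings of the 26th ACM Symposium on Theory of Computing*, 1994, pp. 790–799.

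[12] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," *IEEE Transactions on Information Theory*, vol. 63, 2017.

[13] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223, 2023.

[14] J. Scarlett, "A multi-letter characterization of information velocity," arXiv:2612.28000, 2026.

[15] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Communications in Mathematical Physics*, vol. 28, 1972.

[16] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Transactions on Information Theory*, vol. 45, 1999.

[17] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[18] D. Lacker, L. C. Yeung, and F. Zhou, "Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation," arXiv:2409.08882, 2024.

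[19] M. Herbster and G. Lever, "Predicting the labelling of a graph via minimum $p$-seminorm interpolation," in *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[20] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[21] M. Fujisaki, G. Kallianpur, and H. Kunita, "Stochastic differential equations for the non linear filtering problem," *Osaka Journal of Mathematics*, vol. 9, 1972.

[22] T. E. Duncan, "On the calculation of mutual information," *SIAM Journal on Applied Mathematics*, vol. 19, 1970.

[23] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Systems Magazine*, vol. 27, 2007.

[24] Q. Xia, "Optimal paths related to transport problems," *Communications in Contemporary Mathematics*, vol. 5, 2003.

[25] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
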